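\documentclass{amsart}
\usepackage{amssymb,amsmath,enumerate}

\newcommand\bR{\mathbb{R}}
\newcommand\bP{\mathbb{P}}
\newcommand\bE{\mathbb{E}}
\newcommand\cG{\mathcal{G}}
\newcommand\cF{\mathcal{F}}
\newcommand\cR{\mathcal{R}}
\newcommand{\Rd}{{\rm d}}
\newcommand{\eT}{^{\mathsf T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\idc}[1]{\mathbf 1_{\{#1\}}}

\newtheorem{ass}{Assumption}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Sharp moment conditions for neurons]{Sharp moment conditions for efficient estimation of the jump rate in mean field systems of neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ spiking neurons in mean field interaction, observed over a fixed time interval. The synaptic weights are random, and the spiking rate is bounded above and below and depends on a parameter. Duarte, Loukianova and Velleret proved that the maximum likelihood estimator is asymptotically minimax for polynomial losses when there is no reset and the weights and the initial law have all moments. We determine how far the condition on the weights can be weakened. The estimator is efficient for the loss $|x|^r$ in every regular model if and only if the weights satisfy $\bP(|U|>x)=o(x^{-1-r/2})$, and the lower bound holds for all estimators. For rates that saturate at polynomial speed and have at least two parameters, with bounded reset jumps and an initial law with all moments, efficiency for every $r$ requires all moments of the weights. In contrast, if neurons are reset to their resting potential and the rate is analytic, a finite non-zero mean weight suffices for every $r$. We also compute the critical exponent for leaky excitatory networks with arctangent and logistic rates and uniform initial law.

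\textbf{AMS Classification 2020:} 62F12, 62C20, 60G55 (primary); 60K35 (secondary)
\end{abstract}

\maketitle

\section{Introduction}

A large population of similar neurons is often described by a mean field system of point processes, see \cite{DGLP}, \cite{FL16}, \cite{ADF}. Each of the $N$ neurons spikes at a rate $f(x)$ that depends on its membrane potential $x$. At a spike, its own potential jumps by $\varphi(x)$, and every other potential jumps by $U/N$, where the synaptic weight $U$ has law $\nu$. The choice $\varphi(x)=-x$ is the reset to zero.

The limit dynamics depends on $\nu$ only through its mean. It is therefore natural to expect that the tail of $\nu$ has no effect on how well $f$ can be estimated. We show that it has an effect, and we measure it. Heavy-tailed synaptic strengths are studied from a dynamical point of view in \cite{TZCL}.

Nonparametric estimation of $f$ is treated in \cite{HKL} in long time and in \cite{DKLL} as $N\to\infty$. Our starting point is the parametric theory of Duarte, Loukianova and Velleret \cite{DLV}, which builds on the work of Della Maestra and Hoffmann \cite{dMH23} for diffusions. It has two levels. When $\nu$ has a second moment, \cite{DLV} proves local asymptotic normality (LAN) and local optimality of the maximum likelihood estimator (MLE) for \emph{bounded} losses. When $\varphi\equiv0$ and both $\nu$ and the initial law have all moments, \cite[Theorem 2.9]{DLV} proves global asymptotic minimax optimality for \emph{polynomial} losses. To our knowledge, nothing is known between these two levels, and no lower bound beyond that of H\'ajek is available for this model.

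In this paper we describe what happens in between. All results concern the regular models of Section~\ref{sec_results}, whose rates are bounded above and below.

First, the MLE is efficient for the loss $|x|^r$ in all such models exactly when $\bP(|U|>x)=o(x^{-1-r/2})$. If this condition fails, we construct a model in which no estimator attains H\'ajek's bound. The cause is a single weight of order $N$, which moves the network to a region where the rate does not depend on the parameter.

Second, the same phenomenon occurs in ordinary models. Suppose that $\varphi$ is bounded, that the initial law has all moments, and that the rate has at least two parameters and saturates at polynomial speed. Then efficiency for all polynomial losses holds if and only if $\nu$ has all moments. For these models the hypothesis on $\nu$ in \cite[Theorem 2.9]{DLV} cannot be weakened at all.

Third, the reset to zero can remove the obstruction. If the rate is analytic, $0$ is a rest point of the drift and the mean weight is not zero, a first moment gives efficiency for every polynomial loss. The reset, which is the main obstacle for the method of \cite{DLV}, thus helps the statistician.

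As an illustration, take the two rates proposed in \cite{DLV}, with linear leak, uniform initial law and positive weights whose moments are finite up to order $p_*$. Without reset, the critical loss exponent is $3p_*$ for the arctangent rate and $2p_*$ for the logistic rate. With reset to zero it is infinite for both.

Several ideas in the proofs are classical. Deriving moments of the MLE from deviation bounds goes back to Ibragimov and Has'minskii \cite{IH} and, for polynomial bounds, to Yoshida \cite{Yo11}. Hellinger-type exponential bounds for counting processes appear in van de Geer \cite{vdG}. Inverse moments of the observed information are used for time series by Chan and Ing \cite{CI11}. The truncation of the weights is that of Fuk and Nagaev \cite{FN71}, and our coupling is in the spirit of \cite{DGLP}, \cite{FL16}. What is specific here is the analysis of the events on which the network produces little information. We do not use the Wasserstein moment estimate of \cite{DLV}, and we do not address the conjecture made there that it fails for $\varphi\not\equiv0$.

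Section~\ref{sec_results} gives the model and the results, and Section~\ref{sec_ex} applies them to the two rates above. Section~\ref{sec_aux} contains auxiliary estimates. The LAN property and the lower bounds are proved in Section~\ref{sec_lower}, and the results on the MLE in Section~\ref{sec_MLE}.

\section{Model, assumptions and main results}\label{sec_results}

\subsection{Finite system}
Fix $t>0$. Let $(\pi^j)_{j\ge1}$ be independent Poisson random measures on $\bR_+\times\bR_+\times\bR$ with intensity $\Rd s\,\Rd z\,\nu(\Rd u)$. For $1\le i\le N$ and $s\le t$, consider
\begin{multline}\label{eq_finite}
\Rd X^i_s=b(X^i_s)\,\Rd s+\frac1N\sum_{j\ne i}\iint u\,\idc{z\le f_\theta(X^j_{s-})}\,\pi^j(\Rd s,\Rd z,\Rd u)\\
+\iint\varphi(X^i_{s-})\,\idc{z\le f_\theta(X^i_{s-})}\,\pi^i(\Rd s,\Rd z,\Rd u),
\end{multline}
and put $\mu^N_s=N^{-1}\sum_i\delta_{X^i_s}$.

\begin{ass}\label{a1}
The parameter set $\Theta\subset\bR^d$ is compact and convex, and its interior $\mathring\Theta$ is not empty.
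\end{ass}

\begin{ass}\label{a2}
The functions $b$ and $\varphi$ are Lipschitz. The probability measure $\nu$ satisfies $\nu(\{0\})=0$ and $m_1:=\int|u|\,\nu(\Rd u)<\infty$. The $X^i_0$ are i.i.d.\ with law $\mu_0$ and independent of the $\pi^j$.
\end{ass}

\begin{ass}\label{a3}
There are constants $0<f_-\le B$ with $f_-\le f_\theta(x)\le B$, and $f_\theta$ is Lipschitz in $x$, uniformly in $\theta$. The gradient $\dot f_\theta(x)$ in $\theta$ exists, is bounded, and is Lipschitz in $\theta$, uniformly in $x$.
\end{ass}

Since the rates are bounded, \eqref{eq_finite} is solved pathwise from one Poisson atom to the next. We write
\[
m=\int u\,\nu(\Rd u),\qquad \bar\nu(x)=\nu(\{|u|>x\}),\qquad p_*=\sup\Big\{p:\int|u|^p\nu(\Rd u)<\infty\Big\}\in[1,\infty].
\]

\subsection{Limit system}
The limit equation is
\begin{equation}\label{eq_limit}
\Rd\bar X^i_s=b(\bar X^i_s)\,\Rd s+m\,\bar\mu^\theta_s[f_\theta]\,\Rd s+\iint\varphi(\bar X^i_{s-})\,\idc{z\le f_\theta(\bar X^i_{s-})}\,\pi^i(\Rd s,\Rd z,\Rd u),
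\end{equation}
where $\bar X^i_0=X^i_0$ and $\bar\mu^\theta_s$ is the law of $\bar X^i_s$. It is well posed by Lemma~\ref{lem_limit}. The limiting Fisher information is
\[
I^\theta=\int_0^t\bar\mu^\theta_s\big[\dot f_\theta\dot f_\theta\eT/f_\theta\big]\,\Rd s .
\]

\begin{ass}\label{a4}
For every $\theta\in\Theta$, the matrix $I^\theta$ is positive definite, and $\int_0^t\bar\mu^\theta_s[|f_{\theta'}-f_\theta|]\,\Rd s>0$ for all $\theta'\ne\theta$.
\end{ass}

We call $(t,\Theta,b,\varphi,\mu_0,\nu,f)$ a \emph{regular model} if Assumptions \ref{a1} to \ref{a4} hold. Compared with \cite{DLV}, we take $\Theta$ convex and express the second order expansion in $\theta$ through a Lipschitz gradient. We do not ask for a bounded $\varphi$, for moments of $\mu_0$, or for a second moment of $\nu$.

\subsection{Main results}
We observe the potentials and the spike times of all neurons on $[0,t]$. Our lower bounds hold a fortiori if only the potentials are observed. Let $\bP^\theta_N$ be the law of the observation and $\bE^\theta_N$ the expectation. Let $J(\Rd s,\Rd x)$ be the counting measure of the pairs (spike time, potential of the spiking neuron just before it). As in \cite{DLV}, the density $L_t^{\theta'/\theta}=\Rd\bP^{\theta'}_N/\Rd\bP^\theta_N$ is given by
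\begin{equation}\label{eq_L}
\log L_t^{\theta'/\theta}=\int_{[0,t]\times\bR}\log\frac{f_{\theta'}}{f_\theta}(x)\,J(\Rd s,\Rd x)-N\int_0^t\mu^N_s[f_{\theta'}-f_\theta]\,\Rd s .
\end{equation}
The MLE $\hat\theta^N$ is any measurable maximizer of the likelihood over $\Theta$.

Throughout, $\Theta_0$ denotes a non-empty open set whose closure lies in $\mathring\Theta$. For $r>0$ and an estimator $T$, set
\[
\cR^N_r(T;\Theta_0)=\sup_{\theta\in\Theta_0}\bE^\theta_N\big|\sqrt N\,(I^\theta)^{1/2}(T-\theta)\big|^r,\qquad
\cR^N_r(\Theta_0)=\inf_T\cR^N_r(T;\Theta_0).
\]
Let $\gamma_r=\bE|Z|^r$, where $Z$ is a standard Gaussian vector of $\bR^d$. We say that the MLE is \emph{$r$-efficient} if $\cR^N_r(\hat\theta^N;\Theta_0)\to\gamma_r$ for every $\Theta_0$. H\'ajek's bound \eqref{eq_hajek} gives $\liminf_N\cR^N_r(\Theta_0)\ge\gamma_r$, so an $r$-efficient MLE is globally asymptotically minimax for the loss $|x|^r$.

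\begin{theorem}\label{th_upper}
In every regular model the following hold.
\begin{enumerate}[(i)]
\item Let $\theta_N\to\theta^*\in\mathring\Theta$. Under $\bP^{\theta_N}_N$, for every $h\in\bR^d$,
\[
\log L_t^{(\theta_N+h/\sqrt N)/\theta_N}=h\eT\Delta^N-\tfrac12h\eT I^{\theta^*}h+o_{\bP}(1),
\]
where $\Delta^N\to\mathcal N(0,I^{\theta^*})$ in law. Moreover $\sqrt N(\hat\theta^N-\theta_N)\to\mathcal N(0,(I^{\theta^*})^{-1})$ in law.
\item If $p_*>1$, then for every $r>0$ there are $c,C>0$ such that, for every $\Theta_0$,
\[
\cR^N_r(\hat\theta^N;\Theta_0)\le\gamma_r+C\,N^{1+r/2}\,\bar\nu(cN)+o(1).
\]
\end{enumerate}
\end{theorem}

No choice of estimator removes the additional term in (ii).

\begin{theorem}\label{th_example}
Let $\nu$ be as in Assumption~\ref{a2}, and let $\varphi\equiv0$ or $\varphi(x)=-x$. There is a regular model with these $\nu$ and $\varphi$, with $d=1$, $b(x)=-x$, a deterministic initial condition and a $C^\infty$ rate, that has the following property. For all $r>0$ and $\Theta_0$ there are $c,C>0$ such that
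\[
\cR^N_r(\Theta_0)\ge\gamma_r+c\,N^{1+r/2}\,\bar\nu(CN)-o(1).
\]
\end{theorem}

\begin{corollary}\label{cor_iff}
Let $r>0$ and let $\nu$ be as in Assumption~\ref{a2}. The following are equivalent.
\begin{enumerate}[(a)]
\item $x^{1+r/2}\,\bar\nu(x)\to0$ as $x\to\infty$.
\item The MLE is $r$-efficient in every regular model with weight law $\nu$.
\item In every regular model with weight law $\nu$ and $\varphi\equiv0$, one has $\cR^N_r(\Theta_0)\to\gamma_r$ for all $\Theta_0$.
\end{enumerate}
\end{corollary}

Indeed, (a) implies $p_*>1$, so (b) follows from Theorem~\ref{th_upper}(ii) and H\'ajek's bound. That bound also shows that (b) implies (c). Finally (c) implies (a) by Theorem~\ref{th_example} and the monotonicity of $\bar\nu$. In particular, the second moment assumed in \cite{DLV} for LAN always suffices for the quadratic loss, and does not suffice in general for any $r>2$.

The rate in Theorem~\ref{th_example} is built for the purpose. The next result covers the usual ones. We say that the rate \emph{saturates with exponent $\beta>0$} if there are functions $F_+,F_-$ on $\Theta$ and a constant $C$ with
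\[
|f_\theta(\pm x)-F_\pm(\theta)|\le Cx^{-\beta}\qquad\text{for all }x\ge1,\ \theta\in\Theta .
\]

\begin{theorem}[Lower bound for bounded $\varphi$]\label{th_sat}
Consider a regular model in which $d\ge2$, $\varphi$ is bounded, $\mu_0$ has all moments and the rate saturates with exponent $\beta$. For all $r>0$ and $\Theta_0$ there are $c,C>0$ such that, for $N$ large,
\[
\cR^N_r(\Theta_0)\ge c\,N^{r/2}\,\bar\nu\big(CN^{1+1/(2\beta)}\big).
\]
In particular $\limsup_N\cR^N_r(\Theta_0)=\infty$ if $r>(2+1/\beta)\,p_*$.
\end{theorem}

Together with Corollary~\ref{cor_iff}, this shows that in each such model the MLE is $r$-efficient for all $r$ if and only if $\nu$ has all moments.

The exponent in Theorem~\ref{th_sat} is optimal for every $\beta$. We call $\mu_0$ \emph{informative} if $\mu_0[(v\eT\dot f_\theta)^2]>0$ and $\mu_0[(f_{\theta'}-f_\theta)^2]>0$ for all $v\neq0$ and all $\theta\ne\theta'$ in $\Theta$.

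\begin{theorem}[Matching upper bounds]\label{th_match}
Consider a regular model.
\begin{enumerate}[(i)]
\item If $\mu_0$ is informative, the MLE is $r$-efficient for every $r<2p_*$.
\item Suppose that $b(x)=-\alpha x$ with $\alpha>0$, that $\mu_0$ is not a Dirac mass, and that $f_\theta=\theta_1\sigma+\theta_2$. Here $\sigma$ is $C^1$ and $c\le(1+|x|)^{1+\beta}\sigma'(x)\le C$ on $\bR$ for some $c,C,\beta>0$. Then the MLE is $r$-efficient for every $r<(2+1/\beta)\,p_*$.
\end{enumerate}
\end{theorem}

Our last theorem shows that the boundedness of $\varphi$ is essential in Theorem~\ref{th_sat}.

\begin{theorem}[Reset to zero]\label{th_reset}
Consider a regular model with $\varphi(x)=-x$, $b(0)=0$ and $m\ne0$. Suppose that there is an open interval $\mathcal X\ni0$, carrying all the laws $\bar\mu^\theta_s$, such that $(\theta,x)\mapsto f_\theta(x)$ extends from $\Theta\times\mathcal X$ to a real-analytic function on a neighbourhood of this set. Then the MLE is $r$-efficient for every $r>0$.
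\end{theorem}

\begin{remark}
Theorem~\ref{th_reset} uses only the first moment of $\nu$. By Theorem~\ref{th_example}, analyticity cannot be replaced by $C^\infty$ regularity.
\end{remark}

\section{Illustration: the arctangent and logistic rates}\label{sec_ex}

We say that a model has \emph{critical exponent} $r_*\in(0,\infty]$ if the MLE is $r$-efficient for all $r<r_*$, while $\limsup_N\cR^N_r(\Theta_0)=\infty$ for all $r>r_*$ and all $\Theta_0$. Nothing is claimed at $r=r_*$.

As in the simulations of \cite{DLV}, let $b(x)=-\alpha x$ with $\alpha>0$ and let $\mu_0$ be uniform on $[2,4]$. Let $\nu$ be any law on $(0,\infty)$ with finite mean. The two rates of \cite[Remark 2.3]{DLV} are
\[
f_\theta(x)=\theta_1\arctan x+\theta_2\qquad\text{and}\qquad f_\theta(x)=\frac{\theta_0}{1+e^{-\theta_2(x-\theta_1)}} .
\]
We take $\Theta$ as in Assumption~\ref{a1}, contained in $\{\theta_2>\pi|\theta_1|/2\}$ for the first rate and in $\{\theta_0>0,\ \theta_2>0\}$ for the second.

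\begin{corollary}\label{cor_table}
In this setting, for any $K>0$, the critical exponents are as follows.
\begin{center}
\begin{tabular}{|l|c|c|c|}
\hline
 & $\varphi\equiv0$ & $\varphi(x)=-\min(x^+,K)$ & $\varphi(x)=-x$\\
\hline
arctangent & $3p_*$ & $3p_*$ & $\infty$\\
logistic & $2p_*$ & $2p_*$ & $\infty$\\
\hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
All potentials stay non-negative. We may therefore replace $x$ by $\max(x,-1)$ in the logistic rate without changing the experiment. Assumption~\ref{a3} then holds for both rates, and both are analytic for $x\in\mathcal X=(-1,\infty)$.

We check that $\mu_0$ is informative. By analyticity, it is enough that $f_{\theta'}-f_\theta$ and $v\eT\dot f_\theta$ do not vanish identically on $\mathcal X$. This is clear for the arctangent. A logistic rate determines $\theta_0$ as its limit at $+\infty$, and then $\theta_1$ and $\theta_2$. With $q=f_\theta/\theta_0$ we also have
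\[
v\eT\dot f_\theta=v_0\,q+\theta_0\big(v_2(x-\theta_1)-v_1\theta_2\big)\,q(1-q).
\]
If this vanishes identically, then $v_0=0$ by letting $x\to\infty$, and then $v_1=v_2=0$. Since $\bar\mu^\theta_s\to\mu_0$ weakly as $s\to0$, Assumption~\ref{a4} follows.

The last column is Theorem~\ref{th_reset}. In the other two, apply Theorems \ref{th_sat} and \ref{th_match}(ii) with $\beta=1$ to the arctangent. The logistic rate saturates with every exponent, so apply Theorem~\ref{th_match}(i) and let $\beta\to\infty$ in Theorem~\ref{th_sat}.
\end{proof}

\begin{remark}
The limit potentials stay in $[0,4+mBt]$. For $K\ge4+mBt$, the last two columns thus have the same mean field limit and the same Fisher information. Their critical exponents still differ whenever $p_*<\infty$.
\end{remark}

\section{Auxiliary results}\label{sec_aux}

From now on the model is regular. We work on the space carrying the $X^i_0$ and the $\pi^j$, with probability $\bP$ and filtration $(\cF_s)$, and $\theta$ is the true parameter. Constants $c,C>0$ may change from line to line and never depend on $N$ or $\theta$. We write $\|a\|_s=\sup_{s'\le s}|a_{s'}|$, and $B_L$ is a Lipschitz constant for $b$ and $\varphi$.

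A \emph{candidate} of neuron $i$ is an atom $(s,z,u)$ of $\pi^i$ with $s\le t$ and $z\le B$. It is \emph{accepted} if it produces a spike. Let $n_i$ be the number of candidates of neuron $i$, and call the neuron \emph{silent} if $n_i=0$. Let $W^i_s$ be the sum of $|u|$ over its candidates up to time $s$, and put $S_s=N^{-1}\sum_{i\le N}W^i_s$. The process $S$ has independent increments and $\bE S_s=Bm_1s$.

Let $A_s$ be the sum of $u/N$ over all spikes up to time $s$. Then
\begin{equation}\label{eq_A}
A_s=m\int_0^s\mu^N_{s'}[f_\theta]\,\Rd s'+M_s ,
\end{equation}
where $M$ is a compensated Poisson integral.

We use the Bennett--Freedman inequality \cite{Fr75} in the following form. If $Y$ is a compensated Poisson integral with integrand bounded by $\eps$ and $\langle Y\rangle_t\le V$, then for $x>0$
\begin{equation}\label{eq_freedman}
\bP(\|Y\|_t\ge x)\le2\min\Big\{\exp\Big(-\frac{x^2}{2(V+\eps x)}\Big),\ \Big(\frac{eV}{\eps x}\Big)^{x/\eps}\Big\}.
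\end{equation}
As in discrete time, it follows from the supermartingales $\exp\{\pm aY-\eps^{-2}(e^{a\eps}-1-a\eps)\langle Y\rangle\}$ with $a=\eps^{-1}\log(1+\eps x/V)$.

\subsection{Stability}
A neuron with \emph{input} $a$ is a path satisfying $X_s=X_0+\int_0^sb(X_{s'})\Rd s'+a_s+\sum_{T\le s}\varphi(X_{T-})$, where the sum runs over its spike times. Take two such paths with the same initial value and with inputs $a,a'$. Suppose that they accept the same candidates of $\pi^i$ up to time $s$. Gr\"onwall's lemma, for the Lebesgue measure plus unit masses at the spikes, gives
\begin{equation}\label{eq_path}
\|X-X'\|_s\le G_i\,\|a-a'\|_s,\qquad G_i:=e^{B_Lt}(1+B_L)^{n_i}.
\end{equation}
The $G_i$ are i.i.d.\ and have all moments.

\begin{lemma}\label{lem_limit}
Equation \eqref{eq_limit} has a unique solution $\bar X^{i,\theta}$, and
\[
\sup_{s\le t}\bE\big[1\wedge|\bar X^{1,\theta}_s-\bar X^{1,\theta'}_s|\big]\le C|\theta-\theta'|.
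\]
\end{lemma}

\begin{proof}
For a deterministic continuous $a$ with $a_0=0$, let $Y^{a,\theta}$ be the neuron started at $X^1_0$, driven by $\pi^1$, with input $a$ and rate $f_\theta$. Put $\rho(s)=\bE[1\wedge|Y^{a,\theta}_s-Y^{a',\theta'}_s|]$. The probability that some candidate before $s$ is accepted by only one of the two neurons is at most
\[
\int_0^s\bE\big|f_\theta(Y^{a,\theta}_{s'})-f_{\theta'}(Y^{a',\theta'}_{s'})\big|\,\Rd s'\le C\int_0^s\rho(s')\,\Rd s'+C|\theta-\theta'|.
\]
With \eqref{eq_path} and Gr\"onwall's lemma we get $\rho(s)\le C(\|a-a'\|_s+|\theta-\theta'|)$. Hence the map $(\Phi_\theta a)_s=m\int_0^s\bE f_\theta(Y^{a,\theta}_{s'})\Rd s'$ satisfies
\[
\|\Phi_\theta a-\Phi_{\theta'}a'\|_s\le C\int_0^s\|a-a'\|_{s'}\,\Rd s'+C|\theta-\theta'|.
\]
By Picard iteration it has a unique fixed point $\bar A^\theta$, and $\|\bar A^\theta-\bar A^{\theta'}\|_t\le C|\theta-\theta'|$. Solutions of \eqref{eq_limit} correspond to fixed points, so the lemma follows.
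\end{proof}

\subsection{Deviations from the mean field limit}

\begin{lemma}\label{lem_M}
\begin{enumerate}[(i)]
\item There is a function $\omega$, with $\omega(y)\to0$ as $y\to\infty$, such that for all $\theta$, $N$ and $0\le a<a+\delta\le t$,
\[
\bE\Big[\sup_{a\le s\le a+\delta}|M_s-M_a|\ \Big|\ \cF_a\Big]\le\delta\,\omega(N\delta).
\]
\item If $p_*>1$, then for all $\eta,k>0$ there are $\eps,C>0$ such that
\[
\bP(\|M\|_t>\eta)\le BtN\bar\nu(\eps N)+CN^{-k}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Split $M$ according to whether $|u|>K$ or $|u|\le K$. Bound the first part by its total variation and the second by Doob's $L^2$ inequality. This gives the claim with
\[
\omega(y)=\inf_{K>0}\Big\{2B\int_{|u|>K}|u|\,\nu(\Rd u)+2K\sqrt{B/y}\Big\}.
\]

(ii) Fix $1<q<\min(p_*,2)$ and let $M'$ be the part of $M$ with $|u|\le\eps N$. Outside an event of probability at most $BtN\bar\nu(\eps N)$, no candidate has $|u|>\eps N$. In that case $\|M-M'\|_t\le Bt\int_{|u|>\eps N}|u|\,\nu(\Rd u)\le\eta/2$ for $N$ large. The integrand of $M'$ is bounded by $\eps$ and $\langle M'\rangle_t\le CN^{1-q}$. By \eqref{eq_freedman}, $\bP(\|M'\|_t\ge\eta/2)\le CN^{-(q-1)\eta/(2\eps)}$. It remains to take $\eps=(q-1)\eta/(2k)$.
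\end{proof}

\begin{proposition}\label{prop_dev}
Let $g$ be bounded and uniformly continuous, and let $\eta>0$. There is $\eta'>0$ such that, for every $k>0$ and all $\theta$, $N$,
\[
\bP\Big(\Big|\int_0^t(\mu^N_s-\bar\mu^\theta_s)[g]\,\Rd s\Big|>\eta\Big)\le\bP(\|M\|_t>\eta')+C_kN^{-k}.
\]
\end{proposition}

\begin{proof}
Let $\bar\mu^N_s$ be the empirical measure of the i.i.d.\ variables $\bar X^i_s$, $i\le N$, and set
\[
\rho_s=\frac1N\sum_i1\wedge|X^i_s-\bar X^i_s|,\qquad R(g)=\int_0^t\big|(\bar\mu^N_s-\bar\mu^\theta_s)[g]\big|\,\Rd s .
\]
Let $D_s$ be the fraction of indices $i$ for which $X^i$ and $\bar X^i$ have disagreed on a candidate by time $s$. Its compensator is at most $C\int_0^s\rho_{s'}\Rd s'$. Its martingale part $M^D$ has integrand bounded by $1/N$ and bracket at most $Bt/N$.

The input of $X^i$ differs from $A$ by at most $W^i_t/N$, and the input of $\bar X^i$ is $\bar A^\theta$. By \eqref{eq_path},
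\[
\rho_s\le D_s+\bar G\,\|A-\bar A^\theta\|_s+R_0,
\]
where $\bar G=N^{-1}\sum_iG_i$ and $R_0=N^{-1}\sum_i1\wedge(G_iW^i_t/N)$. By \eqref{eq_A},
\[
\|A-\bar A^\theta\|_s\le\|M\|_t+C\int_0^s\rho_{s'}\,\Rd s'+|m|\,R(f_\theta).
\]
On $\{\bar G\le1+\bE G_1\}$, Gr\"onwall's lemma therefore gives
\begin{equation}\label{eq_rho}
\|\rho\|_t\le C\big(\|M\|_t+\|M^D\|_t+R(f_\theta)+R_0\big).
\end{equation}

The event $\{\bar G>1+\bE G_1\}$ has probability $O(N^{-k})$ for every $k$, by the Marcinkiewicz--Zygmund inequality. The same bound holds for the probability that $\|M^D\|_t$, $R(f_\theta)$, $R(g)$ or $R_0$ exceeds a fixed positive level. For $M^D$ this is \eqref{eq_freedman}. The variables $R(f_\theta)$ and $R(g)$ have $L^{2k}$ norm $O(N^{-1/2})$. Finally $R_0$ is an average of i.i.d.\ $[0,1]$-valued variables whose mean tends to $0$, so Hoeffding's inequality applies.

To conclude, note that $|g(x)-g(y)|\le\eta/(2t)+C(1\wedge|x-y|)$. The quantity to be bounded is thus at most $\eta/2+Ct\|\rho\|_t+R(g)$, and \eqref{eq_rho} gives the result.
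\end{proof}

\subsection{The observed information}
Let $\mathcal P$ be the compact set of triples $(\theta,\theta',v)$ with $\theta,\theta'\in\Theta$, $|v|=1$ and $\theta'-\theta=|\theta'-\theta|\,v$. For such a triple put
\[
g_{\theta,\theta',v}=\int_0^1v\eT\dot f_{\theta+y(\theta'-\theta)}\,\Rd y .
\]
This function equals $(f_{\theta'}-f_\theta)/|\theta'-\theta|$ if $\theta'\ne\theta$, and $v\eT\dot f_\theta$ otherwise. Let $\cG_\theta$ be the set of these functions with first index $\theta$, and let $\cG=\bigcup_\theta\cG_\theta$.

By Assumption~\ref{a3}, the map $\mathcal P\to\cG$ is continuous for the supremum norm, so $\cG$ is compact. For $\theta\in\mathring\Theta$, the function $\dot f_\theta$ is a uniform limit of Lipschitz difference quotients, hence uniformly continuous in $x$. This extends to all $\theta\in\Theta$ by uniform approximation. Thus $\cG$ is bounded and uniformly equicontinuous. With Lemma~\ref{lem_limit}, it also follows that $\theta\mapsto I^\theta$ is continuous, hence bounded and uniformly positive definite.

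All our upper bounds rest on the lower tail of
\[
\Lambda^N=\inf_{g\in\cG_\theta}\int_0^t\mu^N_s[g^2]\,\Rd s .
\]

\begin{proposition}\label{prop_Lambda}
There is $\lambda_0\in(0,1]$ such that $\sup_\theta\bP(\Lambda^N<\lambda_0)\to0$. If $p_*>1$, then for every $k>0$ there are $\eps,C>0$ such that
\[
\sup_\theta\bP(\Lambda^N<\lambda_0)\le CN\bar\nu(\eps N)+CN^{-k}.
\]
\end{proposition}

\begin{proof}
The function $(\theta,\theta',v)\mapsto\int_0^t\bar\mu^\theta_s[g_{\theta,\theta',v}^2]\Rd s$ is continuous on $\mathcal P$ by Lemma~\ref{lem_limit}, and positive by Assumption~\ref{a4}. It is therefore at least $4\lambda_0$ for some $\lambda_0\in(0,1]$. Choose a finite subset of $\{g^2:g\in\cG\}$ that is $\lambda_0/t$-dense for the supremum norm. If $\Lambda^N<\lambda_0$, then $|\int_0^t(\mu^N_s-\bar\mu^\theta_s)[g^2]\Rd s|>\lambda_0$ for some $g^2$ in this subset. Now apply Proposition~\ref{prop_dev} and Lemma~\ref{lem_M}.
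\end{proof}

\section{Proof of the LAN property and of the lower bounds}\label{sec_lower}

\subsection{The LAN property}\label{sec_LAN}
Once Proposition~\ref{prop_dev} is available, the computation is that of \cite[Section 5]{DLV}. Put $\widetilde J=J-Nf_\theta(x)\mu^N_s(\Rd x)\Rd s$ and
\[
\ell_N(h)=\log L_t^{(\theta+h/\sqrt N)/\theta},\qquad\Delta^N=\frac1{\sqrt N}\int\frac{\dot f_\theta}{f_\theta}\,\Rd\widetilde J,\qquad I^N=\int_0^t\mu^N_s\Big[\frac{\dot f_\theta\dot f_\theta\eT}{f_\theta}\Big]\Rd s .
\]
Take $\theta=\theta_N\to\theta^*\in\mathring\Theta$. By Proposition~\ref{prop_dev} and Lemmas \ref{lem_limit} and \ref{lem_M}(i), $I^N\to I^{\theta^*}$ in probability. The vector $\Delta^N$ is the terminal value of a martingale with jumps $O(N^{-1/2})$ and terminal bracket $I^N$. The martingale central limit theorem \cite[Chapter VIII]{JS} gives $\Delta^N\to\mathcal N(0,I^{\theta^*})$ in law.

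For fixed $h$, the function $\chi=f_{\theta+h/\sqrt N}/f_\theta-1$ equals $N^{-1/2}h\eT\dot f_\theta/f_\theta+O(1/N)$, uniformly in $x$. By \eqref{eq_L},
\begin{equation}\label{eq_dec}
\ell_N(h)=\int\log(1+\chi)\,\Rd\widetilde J+N\int_0^t\mu^N_s\big[(\log(1+\chi)-\chi)f_\theta\big]\,\Rd s .
\end{equation}
The first term is $h\eT\Delta^N$ up to a martingale with bracket $O(1/N)$. The second is $-\frac12h\eT I^Nh+O(N^{-1/2})$. This proves the expansion in Theorem~\ref{th_upper}(i).

We may now use H\'ajek's local asymptotic minimax theorem (\cite{Ha72}, \cite[Theorem II.12.1]{IH}). With the continuity of $\theta\mapsto I^\theta$, it gives, for all estimators $T_N$, all non-empty open $V\subset\mathring\Theta$ and all $r,K>0$,
\begin{equation}\label{eq_hajek}
\liminf_{N\to\infty}\ \sup_{\theta\in V}\bE^\theta_N\Big[K\wedge\big|\sqrt N(I^\theta)^{1/2}(T_N-\theta)\big|^r\Big]\ge\bE\big[K\wedge|Z|^r\big].
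\end{equation}

\subsection{Proof of Theorem~\ref{th_example}}
\emph{The model.} Let $t=\log4$ and $H=16\,t\,m_1$. Take a $C^\infty$ function $\psi:\bR\to[0,1]$ that is positive exactly on $(H,2H)$. Set
\[
\Theta=[0,1],\qquad f_\theta=1+\theta\psi,\qquad b(x)=-x,\qquad\mu_0=\delta_{6H},
\]
so that $f_-=1$ and $B=2$. In the limit system the input has total variation at most $2tm_1=H/8$. A silent limit neuron has a continuous path and ends within $H/8$ of $6He^{-t}=3H/2$. It therefore spends positive time in $(H,2H)$, and Assumption~\ref{a4} holds.

\emph{An event without information.} Let $E_{N,j}$ be the event that
\begin{itemize}
\item neuron $j$ has exactly one candidate $(\tau,z,u)$, and it satisfies $\tau\le\log2$, $z\le1$ and $|u|>12HN$;
\item $N^{-1}\sum_{i\ne j}W^i_t\le H/4$.
\end{itemize}
These events are disjoint and do not depend on $\theta$. The two conditions are independent. The first has probability $e^{-2t}(\log2)\,\bar\nu(12HN)$, and the second has probability at least $1/2$ by Markov's inequality. Their union $E_N$ thus satisfies
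\begin{equation}\label{eq_EN}
cN\bar\nu(12HN)\le\bP(E_N)\le N\bar\nu(12HN)\longrightarrow0 .
\end{equation}

On $E_{N,j}$ the candidate of $j$ is accepted for every $\theta$. The drift is linear, and all other spikes together contribute at most $H/4$ in absolute value to any potential. Before time $\tau$, a neuron that has not been reset is thus at least at $3H-H/4$, and a neuron that has been reset is at most at $H/4$. From time $\tau$ on, consider a neuron $i\ne j$.
\begin{itemize}
\item If it has been reset after $\tau$, it is at most at $H/4$.
\item Otherwise, if $u>0$, it is at least at $12He^{-t}-H/4=3H-H/4$.
\item Otherwise, if $u<0$, it is at most at $6He^{-s}-12He^{-(s-\tau)}+H/4\le H/4$ at time $s$.
\end{itemize}
So no neuron is in $[H,2H]$ just before one of its own candidates, and a candidate is accepted if and only if $z\le1$. Hence \emph{on $E_N$ the observation is the same for all $\theta$.}

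\emph{The risk.} Let $T_N$ satisfy $\cR^N_r(T_N;\Theta_0)\le\cR^N_r(\Theta_0)+1/N$. Choose non-empty open sets $V_1,V_2\subset\Theta_0$ at positive distance from each other, and fix $K>0$. By \eqref{eq_hajek} there are $\theta_{l,N}\in V_l$, $l=1,2$, such that the loss $Y_l$ of $T_N$ under $\theta_{l,N}$ satisfies $\bE[K\wedge Y_l]\ge\bE[K\wedge|Z|^r]-o(1)$.

On $E_N$ the estimator takes the same value under both parameters. So $Y_1+Y_2\ge cN^{r/2}$ on $E_N$, with $c$ independent of $K$. Since $\bE Y_l\ge\bE[K\wedge Y_l]-K\bP(E_N)+\bE[Y_l;E_N]$, averaging over $l$ and using \eqref{eq_EN} gives
\[
\liminf_N\Big(\cR^N_r(\Theta_0)-cN^{1+r/2}\bar\nu(12HN)\Big)\ge\bE\big[K\wedge|Z|^r\big].
\]
Letting $K\to\infty$ ends the proof.\qed

\subsection{Proof of Theorem~\ref{th_sat}}
The function $F_+$ is Lipschitz, as a limit of uniformly Lipschitz functions. Since $d\ge2$, it cannot be injective on the open set $\Theta_0$. Fix $\theta\ne\theta'$ in $\Theta_0$ with $F_+(\theta)=F_+(\theta')$. In this proof constants may depend on this pair. With $K_N=N^{1/(2\beta)}$ we have
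\begin{equation}\label{eq_blind}
|f_{\theta'}-f_\theta|\le CN^{-1/2}\quad\text{on }[K_N,\infty).
\end{equation}
Run the system with parameter $\theta$ and write $L_s=L_s^{\theta'/\theta}$. For every estimator $T$,
\[
\bE^\theta_N|T-\theta|^r+\bE^{\theta'}_N|T-\theta'|^r=\bE\big[|T-\theta|^r+L_t|T-\theta'|^r\big]\ge\big(|\theta-\theta'|/2\big)^r\,\bE[1\wedge L_t].
\]
Therefore
\begin{equation}\label{eq_two}
\cR^N_r(\Theta_0)\ge cN^{r/2}\,\bE[1\wedge L_t].
\end{equation}

Let $N>1/t$, let $(\tau,z,u)$ be the first candidate of the whole system, and let $j$ be its neuron. For a constant $C_1$ to be chosen, set
\[
E=\Big\{\tau\le1/N,\ z\le f_-,\ u>C_1NK_N,\ \max_{i\le N}|X^i_0|\le K_N\Big\}.
\]
The candidates of the system arrive at rate $NB$ and carry independent marks. The last condition in $E$ is independent of them, and its probability tends to $1$ because $\mu_0$ has all moments. Hence $\bP(E)\ge c\,\nu((C_1NK_N,\infty))$ for $N$ large.

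Let $E'$ be the event that $S_t-S_\tau\le K_N$ and that no neuron has more than $K_N$ candidates in $(\tau,t]$. By the strong Markov property, Markov's inequality and the Poisson tail bound, $\bP(E'\mid\cF_\tau)\ge3/4$ on $E$ for $N$ large.

On $E$, every neuron $i\ne j$ has $X^i_\tau\ge(C_1-C)K_N$. On $E\cap E'$, its later jumps have total size at most $(1+\|\varphi\|_\infty)K_N$. Comparing with the flow of $b$, and using $b(x)\ge-|b(0)|-B_Lx$ for $x\ge0$, we get for $\tau\le s\le t$
\[
X^i_s\ge e^{-B_Lt}(C_1-C)K_N-t|b(0)|-e^{B_Lt}(1+\|\varphi\|_\infty)K_N\ge K_N,
\]
provided $C_1$ is large enough. Define
\[
Q_s=\sum_{i\le N}\int_\tau^s(f_{\theta'}-f_\theta)^2(X^i_{s'})\,\Rd s' .
\]
Neuron $j$ contributes a bounded amount to $Q_t$. By \eqref{eq_blind}, there is a constant $C_2$ such that $Q_t\le C_2$ on $E\cap E'$.

As in \eqref{eq_dec}, $\log L_s-\log L_\tau$ is the sum of a martingale with bracket at most $CQ_s$ and of a term bounded by $CQ_s$. Stop the martingale when $Q$ first exceeds $C_2$. By Chebyshev's inequality, its terminal value is bounded by a constant with probability at least $3/4$, given $\cF_\tau$. On $E\cap E'$ the stopping has no effect. Moreover $|\log L_\tau|\le C$ on $E$, because $[0,\tau]$ contains one spike and $N\tau\le1$. Consequently $\bP(\log L_t\ge-C\mid\cF_\tau)\ge1/2$ on $E$, and
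\[
\bE[1\wedge L_t]\ge c\,\nu\big((C_1NK_N,\infty)\big).
\]

The symmetric argument, with a pair on which $F_-$ agrees, treats the negative tail of $\nu$. With \eqref{eq_two} this proves the lower bound. If $\cR^N_r(\Theta_0)$ is bounded, the lower bound and the monotonicity of $\bar\nu$ give $\bar\nu(x)=O(x^{-r/(2+1/\beta)})$. This implies $r\le(2+1/\beta)p_*$.\qed

\section{Maximum likelihood estimator}\label{sec_MLE}

\subsection{From the observed information to the risk}
Put $\xi^N=\sqrt N(\hat\theta^N-\theta)$. With $D$ the diameter of $\Theta$, we have $|\xi^N|\le D\sqrt N$.

\begin{lemma}\label{lem_shell}
For all $\theta\in\Theta$, $N\ge1$, $y\ge1$ and $\lambda\in(0,1]$,
\[
\bP\big(y\le|\xi^N|\le2y,\ \Lambda^N\ge\lambda\big)\le Cy^{2d}e^{-c\lambda y^2}.
\]
\end{lemma}

\begin{proof}
We may assume $y\le D\sqrt N$. Let $\bar n=N^{-1}\sum_in_i$. We have $\nabla\ell_N(0)=\Delta^N$, and both $\dot f_\theta/f_\theta$ and $\dot f_\theta$ are Lipschitz in $\theta$. So \eqref{eq_L} gives, on the convex set $\sqrt N(\Theta-\theta)$,
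\begin{equation}\label{eq_grad}
|\nabla\ell_N(h)|\le|\Delta^N|+C(1+\bar n)|h| .
\end{equation}
By \eqref{eq_freedman} and $y\le D\sqrt N$, the event $\{|\Delta^N|>y\}\cup\{\bar n>2Bt\}$ has probability at most $Ce^{-cy^2}$. Outside this event, $\ell_N$ is $C_3y$-Lipschitz on $\{|h|\le2y\}$ for some constant $C_3$.

Take a maximal $1/y$-separated subset of $\{h\in\sqrt N(\Theta-\theta):y\le|h|\le2y\}$. It has at most $Cy^{2d}$ points. If $\xi^N$ lies in this shell and the Lipschitz bound holds, then $\ell_N(\xi^N)\ge0$ forces $\ell_N(h)\ge-C_3$ at one of these points.

For such a point $h$, put $\theta'=\theta+h/\sqrt N$. The variable
\[
\exp\Big(\frac12\ell_N(h)+\frac N2\int_0^t\mu^N_s\big[(\sqrt{f_{\theta'}}-\sqrt{f_\theta})^2\big]\,\Rd s\Big)
\]
is the stochastic exponential of $\int(\sqrt{f_{\theta'}/f_\theta}-1)\Rd\widetilde J$, so its expectation is at most $1$. On $\{\Lambda^N\ge\lambda\}$, the second term in the exponent is at least $\lambda y^2/(8B)$. By Markov's inequality,
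\[
\bP\big(\ell_N(h)\ge-C_3,\ \Lambda^N\ge\lambda\big)\le e^{C_3/2-\lambda y^2/(8B)}.
\]
A union bound ends the proof.
\end{proof}

\begin{proof}[End of the proof of Theorem~\ref{th_upper}]
(i) Let $\theta=\theta_N\to\theta^*\in\mathring\Theta$. The sequence $\xi^N$ is tight, by Proposition~\ref{prop_Lambda} and by Lemma~\ref{lem_shell} summed over dyadic $y$. By \eqref{eq_grad}, the Lipschitz constant of $\ell_N$ on any fixed ball is bounded in probability. The expansion of Section~\ref{sec_LAN} is therefore uniform on balls. With $h_N=(I^{\theta^*})^{-1}\Delta^N$ we obtain, with probability tending to $1$,
\[
0\le\ell_N(\xi^N)-\ell_N(h_N)=-\tfrac12(\xi^N-h_N)\eT I^{\theta^*}(\xi^N-h_N)+o_\bP(1).
\]
Hence $\xi^N-h_N\to0$ in probability, which proves asymptotic normality.

(ii) Let $Y_N=|(I^\theta)^{1/2}\xi^N|^r$. By Lemma~\ref{lem_shell}, the variables $Y_N\idc{\Lambda^N\ge\lambda_0}$ are bounded in $L^2$. By (i) and Proposition~\ref{prop_Lambda}, they converge in law to $|Z|^r$ along every convergent sequence $\theta_N\in\Theta_0$. Their expectation thus tends to $\gamma_r$ uniformly on $\Theta_0$. The remaining part of $\bE Y_N$ is at most $CN^{r/2}\,\bP(\Lambda^N<\lambda_0)$. Proposition~\ref{prop_Lambda} with $k>r/2$ gives the claim.
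\end{proof}

\begin{lemma}\label{lem_crit}
Let $\kappa>0$. Suppose that there are $C,\lambda_1>0$ such that $\bP(\Lambda^N<\lambda)\le C\lambda^\kappa$ for all $\theta$, $N$ and $1/N\le\lambda\le\lambda_1$. Then the MLE is $r$-efficient for every $r<2\kappa$.
\end{lemma}

\begin{proof}
After increasing $C$, we may take $\lambda_1=1$. Choose $\eta\in(0,1)$ and $r'$ with $r<r'<(2-\eta)\kappa$. For $1\le y\le D\sqrt N$, apply Lemma~\ref{lem_shell} with $\lambda=\max(y^{\eta-2},1/N)\le Cy^{\eta-2}$. This gives
\[
\bP(y\le|\xi^N|\le2y)\le Cy^{2d}e^{-cy^\eta}+Cy^{-(2-\eta)\kappa}.
\]
Summing over dyadic $y$ yields $\sup_{N,\theta}\bE|\xi^N|^{r'}<\infty$. We conclude by uniform integrability and Theorem~\ref{th_upper}(i).
\end{proof}

\subsection{Proof of Theorem~\ref{th_match}}
We use only the silent neurons, on which $\varphi$ does not act. Fix $p\ge1$ such that $\nu$ has a finite $p$-th moment. Conditioning on the Poisson number of candidates and using Minkowski's inequality, we get
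\begin{equation}\label{eq_S}
\bE S_s^p\le C\max(s,1/N)^p,\qquad s\le t .
\end{equation}
Note also that for $\lambda\ge1/N$ the quantity $e^{-cN}\le e^{-c/\lambda}$ is $O(\lambda^\kappa)$ for every $\kappa$.

\begin{proof}[Proof of (i)]
Since $\mu_0$ is informative and $\cG$ is compact, there is $R$ with $\inf_{g\in\cG}\mu_0[g^2\mathbf 1_{[-R,R]}]>0$. Each neuron is silent with probability $e^{-Bt}$, independently of its initial value. By Hoeffding's inequality on a finite net of $\cG$, there is $c_0\in(0,1)$ such that the event
\[
E_0=\Big\{\frac1N\sum_{i\text{ silent},\ |X^i_0|\le R}g(X^i_0)^2\ge2c_0\ \text{ for all }g\in\cG\Big\}
\]
has probability at least $1-Ce^{-cN}$.

The neurons in this sum satisfy $\|X^i-X^i_0\|_s\le C(s+S_s)$. By equicontinuity of $\cG$, there is $\eps\in(0,t)$ such that $\Lambda^N\ge c_0s$ on $E_0\cap\{S_s\le\eps\}$ for every $s\le\eps$. So for $1/N\le\lambda\le c_0\eps$,
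\begin{equation}\label{eq_early}
\{\Lambda^N<\lambda\}\cap E_0\subset\{S_{\lambda/c_0}>\eps\}.
\end{equation}
By \eqref{eq_S}, $\bP(\Lambda^N<\lambda)\le C\lambda^p$. Lemma~\ref{lem_crit} gives $r$-efficiency for $r<2p$, and the supremum of the admissible $p$ is $p_*$.
\end{proof}

\begin{proof}[Proof of (ii)]
Here every $g\in\cG$ has the form $v_1\sigma+v_2$ with $|v|=1$, and $\sigma$ is bounded. The matrix with rows $(\sigma(x),1)$ and $(\sigma(x'),1)$ has bounded norm and determinant $\sigma(x)-\sigma(x')$. Hence
\begin{equation}\label{eq_pair}
g(x)^2+g(x')^2\ge c\,\big(\sigma(x)-\sigma(x')\big)^2 .
\end{equation}
In particular $\mu_0$ is informative, and \eqref{eq_early} holds. We now show that a small $\Lambda^N$ also requires a large $S_t$.

Choose two disjoint compact intervals of positive $\mu_0$-measure. On an event $E_1$ of probability at least $1-Ce^{-cN}$, there are at least $cN$ disjoint pairs $(i,j)$ of silent neurons, with $X^i_0$ in the first interval and $X^j_0$ in the second. For such a pair, $X^i_s-X^j_s=e^{-\alpha s}(X^i_0-X^j_0)$, so $c\le|X^i_s-X^j_s|\le C$ on $[0,t]$.

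Let $\delta\le\min(1,t)$ and $C_4=2Bm_1$. Call an interval $[a,a+\delta]\subset[0,t]$ \emph{calm} if $S_{a+\delta}-S_a\le C_4\delta$. Let $E_2$ be the event that one of the intervals $[l\delta,(l+1)\delta]\subset[0,t]$ is calm. By Markov's inequality and independence, $\bP(E_2^c)\le2^{-\lfloor t/\delta\rfloor}$. We claim that there is $c_1>0$ such that, for all $K\ge1$,
\begin{equation}\label{eq_late}
\Lambda^N\ge c_1\delta^3K^{-2\beta}\quad\text{on }E_1\cap E_2\cap\{S_t\le K\}.
\end{equation}

Take a pair $(i,j)$, a calm interval $[a,a+\delta]$ and $g\in\cG$. Then $|X^i_a|\le CK$, and $|X^i_s-e^{-\alpha(s-a)}X^i_a|\le C_4\delta$ on the interval. Put $C_5=1+8C_4e^\alpha/\alpha$.

Suppose first that $|X^i_a|\le C_5$. On the interval, $X^i$ and $X^j$ then stay in a fixed compact set, at distance at least $c$. By \eqref{eq_pair}, $\int_a^{a+\delta}\big(g(X^i_s)^2+g(X^j_s)^2\big)\Rd s\ge c\delta$.

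Suppose next that $|X^i_a|>C_5$. The leak then dominates the input: for $a\le s\le a+\delta/2$,
\[
|X^i_{s+\delta/2}-X^i_s|\ge\tfrac12\alpha e^{-\alpha}\delta|X^i_a|-2C_4\delta\ge\tfrac14\alpha e^{-\alpha}\delta|X^i_a| .
\]
Between these two points $\sigma'\ge c|X^i_a|^{-1-\beta}$. The values of $\sigma$ at these points thus differ by at least $c\delta|X^i_a|^{-\beta}\ge c\delta K^{-\beta}$. Integrating \eqref{eq_pair} in $s$ gives $\int_a^{a+\delta}g(X^i_s)^2\Rd s\ge c\delta^3K^{-2\beta}$. Summing over the pairs proves \eqref{eq_late}.

Fix $\eta\in(0,1/3)$. For small $\lambda\ge1/N$, take $\delta=\lambda^\eta$, $K=(c_1\lambda^{3\eta-1})^{1/(2\beta)}\ge1$ and $s=\lambda/c_0$. The right-hand side of \eqref{eq_late} is then $\lambda$. By \eqref{eq_early} and \eqref{eq_late},
\[
\{\Lambda^N<\lambda\}\cap E_0\cap E_1\cap E_2\subset\{S_s>\eps,\ S_t>K\}.
\]
By independence of increments and \eqref{eq_S}, the last event has probability at most
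\[
\bP(S_s>K/2)+\bP(S_s>\eps)\,\bP(S_t-S_s>K/2)\le C(\lambda/K)^p .
\]
The complements of $E_0$, $E_1$ and $E_2$ have probability $O(\lambda^\kappa)$ for every $\kappa$. So Lemma~\ref{lem_crit} applies with $\kappa=p\big(1+\frac{1-3\eta}{2\beta}\big)$. It remains to let $\eta\to0$ and to take the supremum over $p$.
\end{proof}

\subsection{Proof of Theorem~\ref{th_reset}}
We show that in every short time interval, whatever happened before, freshly reset neurons have a good chance of sweeping a small interval of potentials near $0$. Analyticity turns this into information on all directions of the parameter.

\emph{Step 1: an interpolation inequality.} Every $g\in\cG$ is analytic on $\mathcal X$, and by Assumption~\ref{a4} it does not vanish identically there. So one of its derivatives at $0$, possibly of order zero, is not zero. Each derivative $g^{(l)}_{\theta,\theta',v}(x)$ is continuous on $\mathcal P\times\mathcal X$. By compactness of $\mathcal P$, there are an integer $k$ and a neighbourhood of $0$ such that, for all $g\in\cG$, we have $\max_{l\le k}|g^{(l)}(0)|\ge c$ and $|g^{(k+1)}|\le C$ on that neighbourhood.

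Fix $C_6,c_2>0$, and let $x_0,\dots,x_k\in[-C_6\delta,C_6\delta]$ be at mutual distances at least $c_2\delta$. Then, for $\delta$ small enough,
\begin{equation}\label{eq_interp}
\sum_{l=0}^kg(x_l)^2\ge c\,\delta^{2k}\qquad\text{for all }g\in\cG .
\end{equation}
Indeed, let $P$ be the Taylor polynomial of $g$ of degree $k$ at $0$. The polynomial $y\mapsto P(\delta y)$ has a coefficient of size at least $c\delta^k$. Lagrange interpolation at the bounded and separated points $x_l/\delta$ gives $\max_l|P(x_l)|\ge c\delta^k$. On the other hand $|g(x_l)-P(x_l)|\le C\delta^{k+1}$, and \eqref{eq_interp} follows.

\emph{Step 2: good intervals.} Put $\eta=|m|f_-/(16(k+1))$. For $(a,a+\delta]\subset[0,t]$, call a neuron \emph{fresh} if it has exactly one candidate $(\tau,z,u)$ in this interval, and if $\tau\le a+\delta/2$ and $z\le f_-$. Call the interval \emph{good} if there are at least $Nf_-\delta/8$ fresh neurons and
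\[
\sup_{a\le s\le a+\delta}|M_s-M_a|\le\eta\delta .
\]
The number of fresh neurons is binomial and independent of $\cF_a$. Its mean is $Nf_-\delta e^{-B\delta}/2$, which is at least $Nf_-\delta/4$ for small $\delta$. By Chebyshev's inequality and Lemma~\ref{lem_M}(i), there are $\delta_0\in(0,1]$ and $y_0$ such that
\begin{equation}\label{eq_good}
\bP\big((a,a+\delta]\text{ is good}\ \big|\ \cF_a\big)\ge\tfrac12\qquad\text{if }\delta\le\delta_0\text{ and }N\delta\ge y_0 .
\end{equation}

\emph{Step 3: information in a good interval.} A fresh neuron spikes at $\tau$ and is reset to $0$, so
\[
X_s=\int_\tau^sb(X_{s'})\,\Rd s'+A_s-A_\tau,\qquad\tau\le s\le a+\delta .
\]
By \eqref{eq_A}, $|A_s-A_\tau|\le(|m|B+2\eta)\delta$. Since $|b(x)|\le B_L|x|$, Gr\"onwall's lemma gives $|X_s|\le C_6\delta$ with $C_6=e^{B_L}(|m|B+2\eta)$.

Put $\delta'=\delta/(2k+2)$. If $s_1,s_2\in[a+\delta/2,a+\delta]$ and $s_2-s_1\ge\delta'$, then \eqref{eq_A} gives
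\[
|X_{s_2}-X_{s_1}|\ge|m|f_-\delta'-2\eta\delta-B_LC_6\delta^2\ge\tfrac12|m|f_-\delta',
\]
after decreasing $\delta_0$ if necessary. For $s\in[a+\delta/2,a+\delta/2+\delta']$ we can therefore apply \eqref{eq_interp} to the points $x_l=X_{s+l\delta'}$. Integrating in $s$ gives $\int_{a+\delta/2}^{a+\delta}g(X_s)^2\Rd s\ge c\delta^{2k+1}$. Summing over the fresh neurons, we see that one good interval is enough to ensure $\Lambda^N\ge c_3\delta^{2k+2}$, for some constant $c_3>0$.

\emph{Step 4: conclusion.} Apply \eqref{eq_good} successively to $\lfloor t/\delta\rfloor$ consecutive intervals. We obtain
\[
\bP\big(\Lambda^N<c_3\delta^{2k+2}\big)\le2^{-\lfloor t/\delta\rfloor}\qquad\text{if }\delta\le\delta_0\text{ and }N\delta\ge y_0 .
\]
Given $\lambda\ge1/N$, take $\delta=(\lambda/c_3)^{1/(2k+2)}$. Since $N\delta\ge\delta/\lambda$, both conditions hold once $\lambda$ is below a fixed constant. Thus
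\[
\bP(\Lambda^N<\lambda)\le2\exp\big(-c\lambda^{-1/(2k+2)}\big),
\]
and Lemma~\ref{lem_crit} applies with every $\kappa$.\qed

\end{document}
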